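# The reach of spin-glass decouplings of the Hopfield network beyond the replica-symmetric regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agliari, Barra, Bianco, Fachechi and Pallara bound the pressure of the Hopfield model at positive load from below by the pressures of two independent spin glasses, one on each layer of the dual Boltzmann machine. They propose to carry this method beyond replica symmetry. We let the two spin glasses be arbitrary centered Gaussian fields, with no symmetry and no bound on their variances, and require only that the interpolation remainder be nonnegative. We obtain two results.

(i) The best bound of this kind equals the limiting pressure if and only if the network has a replica-symmetric equilibrium. This remains true when the sign of the remainder is required only after averaging over two independent, identically distributed hidden replicas.

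(ii) Under the averaged sign condition, the original bound can be strictly improved whenever its optimal Sherrington–Kirkpatrick component breaks replica symmetry. At small load and very low temperature, it can be improved with a pointwise nonnegative remainder.

The proofs use the recent formula of Ali et al. for the Hopfield pressure and Lopatto's theorem on the de Almeida–Thouless line.

**Keywords:** Hopfield model, Gaussian comparison, interpolation, replica symmetry breaking.

## 1 Introduction

The analysis of Amit, Gutfreund and Sompolinsky [1] showed that a Hopfield network storing extensively many patterns behaves much like a spin glass. One way to make the analogy quantitative is to write the network as a restricted Boltzmann machine and replace the interaction between its layers by two independent interactions within them. Barra, Genovese, Guerra and Tantari [2] did this with a hard and a soft Sherrington–Kirkpatrick (SK) model.

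Agliari, Barra, Bianco, Fachechi and Pallara [3] included the retrieved pattern. Their remainder is a sum of squares, so they obtain an unconditional lower bound $G(\alpha,\beta)$ on the pressure $A(\alpha,\beta)$. They derive equality under a self-averaging hypothesis, and suggest that the strategy should extend to broken replica symmetry.

Nothing in their interpolation requires two SK models. Any two Gaussian fields whose covariances together dominate that of the Boltzmann machine give a bound. One could use many-body interactions, several species, tree-like covariances, or fields that suppress part of the configuration space. We ask whether any such choice is exact.

Our plan is as follows. We apply Guerra's sum rule to each layer separately. For an asymptotically exact choice, this forces the visible covariance to touch from above, along the support of the Parisi measure, a function of the overlap whose second derivative decreases. We then show that the Gibbs barycenters near one end of the interpolation are close to vectors with independent coordinates. Resampling these coordinates turns the covariance into a polynomial with nonnegative nonconstant coefficients. The two properties are incompatible once the support has two points.

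Section 2 gives the definitions and the results we quote. Section 3 states the main results, Section 4 proves them, and Section 5 discusses what remains open. Appendix A treats pairs of mixed $p$-spin models.

**State of the art and new results.** The closest earlier work falls into two groups.

*i) The limiting pressure.* Camilli, Contucci and Mingione [4] announced a formula for Gaussian patterns at zero field, and deduced that replica symmetry is broken below the annealed region. Barra and Durante [5] proved that the limit exists, also for binary patterns. They note that their argument does not show that the remainder of [3] vanishes. Ali, Boursier, Chen, Ho, Issa and Mourrat [6] identified the limit at every load and temperature.

*ii) Comparison with single-species models.* A zero-temperature comparison between the Hopfield and SK models is due to Stojnic [7]. Bates and Sohn [8] proved a related lower bound for balanced multi-species models. For centered Ising spins, Chen, Issa and Mourrat [9] showed that it is exact. Broken replica symmetry alone therefore does not prevent such comparisons from being sharp.

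We add the following.

*a) An obstruction for all Gaussian decouplings* (Theorem 3). For the particular pair used in [3], the question reduces to comparing two explicit variational formulas. For arbitrary fields no such formula is available, and this is the case we settle.

*b) Better decouplings* (Theorem 4). These include a pointwise one that beats every pointwise pair of mixed $p$-spin models. Hence the obstruction cannot be reduced to the study of those pairs.

## 2 Hopfield networks: decouplings and variational formulas

Fix $\alpha,\beta>0$ and put $\beta_c=(1+\sqrt\alpha)^{-1}$. Let $K=\lfloor\alpha N\rfloor\ge1$ and $\Sigma_N=\{-1,1\}^N$. We write $\gamma_K$ for the standard Gaussian measure on $\mathbb R^K$ and $Z$ for a standard Gaussian variable.

**Definition 1 (Hopfield model).** As in [3], there are $K$ standard Gaussian patterns $\xi^\mu$ and one binary pattern, which we gauge to $(1,\dots,1)$. With $\bar\sigma=N^{-1}\sum_i\sigma_i$, the quenched pressure is
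$$A_N=\frac1N\mathbb E\log\sum_{\sigma\in\Sigma_N}\int d\gamma_K(z)\exp\Big(\frac{\beta N}2\bar\sigma^2+\sqrt{\frac\beta N}\sum_{i,\mu}\xi_i^\mu\sigma_iz_\mu\Big).$$
The visible and hidden overlaps are $q(\sigma,\sigma')=\sigma\cdot\sigma'/N$ and $s(z,z')=\beta\,z\cdot z'/N$. The random part of the exponent has covariance $Nqs$.

For a kernel $C$ and probability measures $\rho,\rho'$, we write $C(\rho,\rho')=\iint C\,d\rho\,d\rho'$ and $C(\rho)=C(\rho,\rho)$. In particular $q(\rho)\ge0$ and $s(\rho)\ge0$.

**Definition 2 (Decouplings).** Let $X$ and $Y$ be independent centered Gaussian fields on $\Sigma_N$ and $\mathbb R^K$, with covariances $NC_X$ and $NC_Y$. Assume that $Y$ has continuous paths. Their remainder is
$$\mathcal R=C_X(\sigma,\sigma')+C_Y(z,z')-q(\sigma,\sigma')\,s(z,z').$$
The pair is a *strong decoupling* if $\mathcal R\ge0$ everywhere. It is a *weak decoupling* if
$$C_X(\sigma,\sigma')+C_Y(\varpi)\ge q(\sigma,\sigma')\,s(\varpi)$$
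for all $\sigma,\sigma'$ and all compactly supported probability measures $\varpi$ on $\mathbb R^K$. Every strong decoupling is weak. Put
$$P_N^{\rm hard}(X,h)=\frac1N\mathbb E\log\sum_\sigma e^{X(\sigma)-\frac N2C_X(\sigma,\sigma)+Nh\bar\sigma},$$
$$P_N^{\rm soft}(Y)=\frac1N\mathbb E\log\int e^{Y(z)-\frac N2C_Y(z,z)+\frac\beta2|z|^2}d\gamma_K(z),$$
$$\mathcal B_N(X,Y,\psi)=P_N^{\rm hard}(X,\beta\psi)+P_N^{\rm soft}(Y)-\frac{\beta\psi^2}2 .$$
Define $B_{\rm st}=\limsup_N\sup\mathcal B_N$, the supremum being over $\psi\in\mathbb R$ and all strong decouplings of size $N$. Define $B_{\rm wk}$ in the same way with weak decouplings.

**Remark 1.** Let $H_0,H_1$ be independent centered Gaussian fields with covariances $\mathsf C_0,\mathsf C_1$, and let $H_\lambda=\sqrt{1-\lambda}H_0+\sqrt\lambda H_1$. Integration by parts gives
$$\frac d{d\lambda}\mathbb E\log\int e^{H_\lambda-\frac12\mathbb EH_\lambda^2}d\varrho=-\frac12\mathbb E\big[\mathsf C_1(\rho)-\mathsf C_0(\rho)\big],\tag{1}$$
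where $\rho$ is the Gibbs measure. Applying this with $z$ restricted to a ball, and letting the radius diverge, gives $A_N\ge\mathcal B_N$ for every strong decoupling.

The *quadratic pair* $C_X=b^2q^2/2$, $C_Y=s^2/(2b^2)$ is a strong decoupling. In the limit it yields the bound of [3], which in the notation of that paper is
$$G=\sup_{\psi\in\mathbb R,\ b>0}\Big[A^{SK}\Big(b,\frac{\beta\psi}b\Big)+\alpha A^{sSK}\Big(\frac{\sqrt\alpha\beta}b,\beta\Big)-\frac{\beta\psi^2}2-\frac{b^2}4\Big].$$
Thus $G\le B_{\rm st}\le B_{\rm wk}$.

**Definition 3 (Visible functional).** Let $\nu$ be a compactly supported probability measure on $[0,\infty)$, and let $x(s)=\nu([0,s])$. Let $\Phi$ solve
$$\partial_s\Phi+\tfrac12\big(\Phi_{yy}+x\Phi_y^2\big)=0,\qquad \Phi(s,y)=\log2\cosh y-\tfrac s2\quad\text{for }s\ge\max\operatorname{supp}\nu .$$
Set $\Psi_h(\nu)=\Phi(0,h)$ and $\Gamma(s)=\mathbb E\,\Phi_y(s,w_s)^2$. Here $dw_s=x\Phi_y(s,w_s)ds+d\mathsf B_s$, $w_0=h$, and $\mathsf B$ is a Brownian motion.

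We use the following standard facts [10, 11].

- One has $|\Phi_y|<1$ and $0<\Phi_{yy}\le1$. The higher $y$-derivatives are bounded uniformly in $\nu$.
- $\Gamma$ is $C^1$, with $\Gamma'(s)=\mathbb E\,\Phi_{yy}(s,w_s)^2$. Also $\Phi_{yy}(0,h)=1-\int\Gamma d\nu$.
- For measures on a fixed compact interval, $\Psi_h(\nu)$ and $\Gamma(s)$ are jointly continuous in $(h,\nu,s)$.
- The derivative of $\Psi_h$ at $\nu$ in the direction $\tilde\nu-\nu$ is
$$\tfrac12\int\Gamma(s)\,\big(\tilde x(s)-x(s)\big)\,ds.\tag{2}$$

**Definition 4 (Hidden functional).** Let $\mathcal M_t$ be the set of probability measures with compact support in $[0,t)$. For $\nu\in\mathcal M_t$ and $s\in[0,t)$, put
$$D_\nu(s)=\int_s^tx(u)\,du,\qquad Q_\nu(s)=\alpha\int_0^s\frac{du}{D_\nu(u)^2},\qquad g_\nu(s)=\int_0^sQ_\nu(u)\,du .$$
Define
$$E_t(\nu)=\frac t2\Big(1-\frac1\beta\Big)+\frac\alpha2\Big[1+\log\frac{t-T}{\alpha\beta}+\int_0^T\frac{ds}{D_\nu(s)}\Big].$$
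The value is the same for every $T\in[\max\operatorname{supp}\nu,t)$.

**Theorem 1 (Single layers: Guerra, Talagrand, Auffinger–Chen).**

(a) If $C_X=b^2q^2/2+\varepsilon q$ with $b>0$ and $\varepsilon\ge0$, then $P_N^{\rm hard}(X,h)$ converges to
$$P_\varepsilon(b,h)=\min_\nu\Big[\mathbb E\Psi_{h+\sqrt\varepsilon Z}(\nu)-\frac\varepsilon2+\frac1{4b^2}\int s^2d\nu\Big].$$
The minimum is attained among measures on $[0,b^2]$. For $\varepsilon=0$ the minimizer is unique. We call it the *SK measure* at $(b,h)$.

(b) If $C_Y=\xi(s)$ for an even polynomial $\xi$ with nonnegative coefficients, then for every $t>0$
$$\liminf_NP_N^{\rm soft}(Y)\ge\inf_{\nu\in\mathcal M_t}\Big[E_t(\nu)-\frac12\int\xi\,d\nu\Big].$$

Part (a) is the Parisi formula with a random field ([12], [13, Theorem 14.5.1]), with overlaps multiplied by $b^2$. Uniqueness is proved in [10]. Part (b) is the Crisanti–Sommers formula [14] on the sphere $s(z,z)=t$. To pass from the sphere to $\gamma_K$, restrict to a thin shell and apply Jensen's inequality to the radial integral.

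**Theorem 2 (Hopfield pressure: Ali–Boursier–Chen–Ho–Issa–Mourrat).** The limit $A=\lim_NA_N$ exists, and
$$A=\max_{\psi\in\mathbb R,\ t>0}W(\psi,t),\qquad W(\psi,t)=\min_{\nu\in\mathcal M_t}\big[\Psi_{\beta\psi}(\nu)+E_t(\nu)\big]-\frac{\beta\psi^2}2 .$$
The model with only binary patterns has the same limit.

This is [6, Theorem 1.1, Proposition 1.2 and (1.15)], with $t=\alpha\beta r^2$ and $h=\beta\psi$. The linearization of the term $\bar\sigma^2$ in Definition 1 is [5, Theorem 2.5].

**Definition 5 (Equilibria).** An *equilibrium* is a triple $(\psi,t,\nu)$ in which $(\psi,t)$ maximizes $W$ and $\nu$ attains the inner minimum. It is *replica symmetric* if $\nu$ is a Dirac mass.

## 3 Main results: an obstruction and an improvement

**Theorem 3 (Obstruction).** For all $\alpha,\beta>0$ one has $G\le B_{\rm st}\le B_{\rm wk}\le A$. If there is a replica-symmetric equilibrium, the four quantities are equal. Otherwise
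$$B_{\rm wk}<A .$$

In the second case, a gap depending only on $(\alpha,\beta)$ separates the pressure from every decoupling of large enough size.

**Theorem 4 (Improvement).** The supremum defining $G$ is attained. Suppose that at some maximizer $(\psi,b)$ the SK measure at $(b,\beta\psi)$ is not a Dirac mass. Then $G<B_{\rm wk}$. If in addition $|\psi|>1/2$, then $G<B_{\rm st}$.

**Corollary 1 (Explicit regions).** Let $\beta>\beta_c$ and $\beta_*(\alpha)=\sqrt{2\pi/\alpha}\,e^{2/\alpha}$.

(a) If every equilibrium has $\psi=0$, then $B_{\rm wk}<A$.

(b) If $\beta\le1$, or $\alpha\ge2/\pi$, or $\beta\ge\beta_*(\alpha)$, then $G<B_{\rm wk}<A$.

(c) There is $\alpha_0>0$ such that $G<B_{\rm st}<A$ whenever $\alpha\le\alpha_0$ and $\beta\ge\beta_*(\alpha)$.

The improvement in (c) is out of reach of the usual overlap-dependent fields, by the next statement.

**Proposition 1 (Mixed $p$-spin pairs).** Let $C_X=\xi_1(q)$ and $C_Y=\xi_2(s)$, where $\xi_1,\xi_2$ are power series with nonnegative coefficients that converge on $[-1,1]$ and $\mathbb R$ respectively. Suppose $\xi_1(q)+\xi_2(s)\ge qs$ on $[-1,1]\times\mathbb R$. Then some quadratic pair gives a value of $\mathcal B_N$ at least as large, for every $N$ and $\psi$.

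## 4 Interpolation strategy and proofs of the main results

### 4.1 The quadratic pair and the replica-symmetric case

Since $D_\nu(s)=t-\int(s\vee u)\,d\nu(u)$, any $\nu,\mu\in\mathcal M_t$ satisfy $\int g_\mu''(D_\nu-D_\mu)\,ds=-\int g_\mu\,d(\nu-\mu)$. Expanding $1/D_\nu$ around $1/D_\mu$ then gives
$$E_t(\nu)=E_t(\mu)+\frac12\int g_\mu\,d(\nu-\mu)+\frac\alpha2\int_0^t\frac{(D_\nu-D_\mu)^2}{D_\nu D_\mu^2}\,ds.\tag{3}$$

**Lemma 1.** If $\nu$ minimizes $\Psi_h+E_t$, then $\Gamma=Q_\nu$ and $\Gamma'\le Q_\nu'$ on $\operatorname{supp}\nu$. The SK measure satisfies the same relations with $s/b^2$ in place of $Q_\nu(s)$. Moreover, the SK measure is $\delta_a$ if and only if
$$\frac a{b^2}=\mathbb E\tanh^2(h+\sqrt aZ),\qquad b^2\,\mathbb E\operatorname{sech}^4(h+\sqrt aZ)\le1.\tag{4}$$
Under (4), either $h=a=0$ and $b\le1$, or $h\ne0$ and $a>0$.

*Proof.* By (2) and (3), the $C^2$ function $s\mapsto\int_0^s(Q_\nu-\Gamma)$ is minimal at each point of the support. This gives both relations at positive support points. If $0$ is in the support, then $0\le Q_\nu(0)-\Gamma(0)=-\Gamma(0)$. So the first derivative vanishes there too, and the second is nonnegative. The SK case is identical, and for $\nu=\delta_a$ it reads (4).

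Assume (4). If $a=0$, then $h=0$ and $b\le1$. If $h=0$ and $a>0$, the strict Gaussian Poincaré inequality gives $\mathbb E\tanh^2(\sqrt aZ)<a\,\mathbb E\operatorname{sech}^4(\sqrt aZ)$, which contradicts (4). Finally, (4) implies that $\delta_a$ is the minimizer. For $h\neq0$ this is Lopatto's theorem [15, Theorem 1.1], and for $h=0$, $b\le1$ it follows from [16]. ∎

Define
$$\Xi(t,b)=\min_{\nu\in\mathcal M_t}\Big[E_t(\nu)-\frac1{4b^2}\int s^2d\nu\Big],\qquad L(\psi,t,b)=P_0(b,\beta\psi)+\Xi(t,b)-\frac{\beta\psi^2}2 .$$
A sum of minima is at most the minimum of the sum, so $L(\psi,t,b)\le W(\psi,t)$. Testing $W$ with $\delta_{t-d}$, where $d=\min(t,\sqrt{\alpha t})$, gives
$$W(\psi,t)\le\log2+\frac\alpha2+\mathbb E|\beta\psi+\sqrt tZ|-\frac{\beta\psi^2}2-\frac t{2\beta}+\sqrt{\alpha t}+\frac\alpha4\log\frac t{\alpha\beta^2}.\tag{5}$$
In particular, the superlevel sets of $W$ are relatively compact in $\mathbb R\times(0,\infty)$.

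**Lemma 2.** The minimum defining $\Xi$ is attained at $\delta_a$, where $a=(t-\sqrt\alpha b)_+$, and every minimizing sequence converges weakly to $\delta_a$. One has $G=\max L$. At any maximizer $(\psi,t,b)$, with SK measure $\nu$ and $h=\beta\psi$,
$$a^2=\int s^2d\nu,\qquad \frac1\beta=1+\frac\alpha{t-a}-\frac a{b^2},\qquad \psi=\partial_h\Psi_h(\nu).\tag{6}$$

*Proof.* We have $\int s^2d\nu=t^2-2\int_0^tD_\nu$. The excess of the functional at $\nu$ over its value at $\delta_a$ is therefore
$$\frac12\int_0^t\big[J(D_\nu)-J(D_{\delta_a})\big]ds,\qquad J(D)=\frac\alpha D+\frac D{b^2}.$$
Now $D_\nu(s)\in(0,t-s]$, and $D_{\delta_a}(s)=\min(\sqrt\alpha b,t-s)$ minimizes $J$ on this interval. Since $J''\ge2\alpha/t^3$ there, the excess is at least $\frac\alpha{2t^3}\int(D_\nu-D_{\delta_a})^2$. This proves the first claim.

Substituting $\delta_a$ gives
$$\partial_b\Xi=\frac{a^2}{2b^3},\qquad 2\partial_t\Xi=1-\frac1\beta+\frac\alpha{t-a}-\frac a{b^2}.$$
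Put $\beta_2=\sqrt\alpha\beta/b$ and $v=\beta_2+\beta-1$. Maximizing the concave function $\Xi(\cdot,b)$ yields
$$\frac1\alpha\max_t\Xi(t,b)=\begin{cases}-\frac12\log(1-\beta),&v\le0,\\[2pt] \frac v{2\beta_2}+\frac{v^2}{4\beta_2^2}-\frac12\log\beta_2,&v>0.\end{cases}\tag{7}$$
This is the value of $A^{sSK}(\beta_2,\beta)$ found in [17] and recalled in [3, Section 4.4]. Also $P_0(b,h)=A^{SK}(b,h/b)-b^2/4$. Hence the bracket defining $G$ equals $\max_tL$.

By (5) we may confine $(\psi,t)$ to a compact set. On it, $L\to-\infty$ uniformly as $b\to0$, and $L$ is nonincreasing in $b$ for $b\ge t/\sqrt\alpha$. So the supremum is attained. Since the SK measure is unique, the envelope theorem gives $\partial_bP_0=-\frac1{2b^3}\int s^2d\nu$ and $\partial_hP_0=\partial_h\Psi_h(\nu)$. Stationarity of $L$ is then (6). ∎

**Lemma 3.** If $(\psi,t,\delta_a)$ is an equilibrium, then $G=A$. Moreover, with $b=(t-a)/\sqrt\alpha$, the triple $(\psi,t,b)$ maximizes $L$ and has SK measure $\delta_a$.

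*Proof.* Here $Q_{\delta_a}(a)=a/b^2$ and $Q_{\delta_a}'(a)=1/b^2$. Lemma 1 gives (4), so $\delta_a$ is the SK measure. By Lemma 2 it also attains $\Xi(t,b)$. Hence $L(\psi,t,b)=W(\psi,t)=A$, while $L\le A$ everywhere. ∎

### 4.2 Sum rules for arbitrary Gaussian fields

Guerra's sum rule [12] does not need the covariance to be a function of the overlap. We record it in the diffusion form used for the Parisi functional in [10, 11].

Let $\varrho$ be a nonzero finite measure on a compact subset of $\mathbb R^d$. Let $X$ be a continuous centered Gaussian field on this set, with covariance $\mathsf C$. Let $\nu$ be a finitely supported probability measure on $[0,T]$, with distribution function $x$. For $\lambda\in[0,1]$, let $U$ solve $\partial_sU+\frac12(\Delta U+x|\nabla U|^2)=0$ with
$$U(T,y)=\log\int\exp\Big(\sqrt\lambda X(v)-\frac\lambda2\mathsf C(v,v)+\sqrt{1-\lambda}\,y\cdot v-\frac{(1-\lambda)T}2|v|^2\Big)d\varrho(v).$$
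The solution is given by finitely many Cole–Hopf steps, and has bounded spatial derivatives.

Let $dy_s=x\nabla U(s,y_s)ds+d\mathsf B_s$ with $y_0=0$, where $\mathsf B$ is a Brownian motion in $\mathbb R^d$ independent of $X$. Let $\mathcal F_s$ be generated by $X$ and $(\mathsf B_u)_{u\le s}$. Write $\rho_T$ for the Gibbs measure associated with $U(T,y_T)$. Set $\rho_s=\mathbb E[\rho_T|\mathcal F_s]$, and let $m_s\in\mathbb R^d$ be the barycenter of $\rho_s$.

**Lemma 4.** For $0<\lambda<1$ and $u\in[0,T]$, one has $\nabla U(u,y_u)=\sqrt{1-\lambda}\,m_u$ and
$$\frac d{d\lambda}\mathbb EU(0,0)=-\frac12\int\mathbb E\big[\mathsf C(\rho_s)-s|m_s|^2\big]d\nu(s),\tag{8}$$
$$\mathbb E\,y_u\cdot m_u=\sqrt{1-\lambda}\,\Big(u\,\mathbb E\rho_T(|v|^2)-\int(u\wedge s)\,\mathbb E|m_s|^2d\nu(s)\Big).\tag{9}$$

*Proof.* Add $\theta\varphi(v)$ to the exponent and differentiate the equation in $\theta$ at $0$. By Itô's formula, both
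$$\partial_\theta U(s,y_s)\qquad\text{and}\qquad\partial_\theta^2U(s,y_s)+\int_0^sx\,|\nabla\partial_\theta U|^2du$$
are martingales. The first equals $\rho_s(\varphi)$. The second then gives
$$\mathbb E\,\partial_\theta^2U(u,y_u)=\mathbb E\rho_T(\varphi^2)-\int\mathbb E\big[\rho_{s\vee u}(\varphi)^2\big]d\nu(s).\tag{10}$$

Taking $\varphi=\sqrt{1-\lambda}\,v_i$ identifies $\nabla U$ and $\mathbb E\Delta U$. The drift of $y_u\cdot\nabla U(u,y_u)$ is $x|\nabla U|^2+\Delta U$, whose mean is
$$(1-\lambda)\Big(\mathbb E\rho_T(|v|^2)-\int_{s>u}\mathbb E|m_s|^2d\nu\Big).$$
Integrating in $u$ gives (9).

Next expand $X$ in independent Gaussian coordinates and integrate by parts, using (10) at $u=0$. This gives
$$\mathbb E\rho_T(X)=\sqrt\lambda\Big(\mathbb E\int\mathsf C(v,v)\,d\rho_T-\int\mathbb E\,\mathsf C(\rho_s)\,d\nu\Big).$$
Finally, $\frac d{d\lambda}\mathbb EU(0,0)=\mathbb E(\partial_\lambda U)(T,y_T)$. Inserting the last identity and (9) at $u=T$, the diagonal terms cancel and leave (8). ∎

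Given a weak decoupling, define
$$f(q)=\sup_\varpi\big[q\,s(\varpi)-C_Y(\varpi)\big],\qquad q\in[-1,1].$$
By Definition 2, $C_X(\sigma,\sigma')\ge f(q(\sigma,\sigma'))$. The function $f$ is convex, lower semicontinuous and finite at $\pm1$, hence continuous. By Jensen's inequality, any two random probability measures on $\Sigma_N$ satisfy
$$\mathbb E\,C_X(\rho,\rho')\ge f\big(\mathbb E\,q(\rho,\rho')\big).\tag{11}$$

**Proposition 2 (Hidden layer).** For every weak decoupling there are $t>0$, $\mu\in\mathcal M_t$ and $c\in\mathbb R$ such that
$$f(q)\ge c+sq-g_\mu(s)\qquad(0\le q\le1,\ 0\le s<t),\tag{12}$$
$$P_N^{\rm soft}(Y)\le E_t(\mu)-\frac12\int g_\mu\,d\mu+\frac c2 .\tag{13}$$

*Proof.* For a probability measure $\zeta$ on $[0,1]$, let $x_\zeta$ be its distribution function and $\chi(q)=\int_q^1x_\zeta$. When $\chi(0)<1/\beta$, put $\kappa(q)=(\beta^{-1}-\chi(q))^{-1}$. Then $\kappa'=-x_\zeta\kappa^2$ and $\kappa(1)=\beta$.

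Suppose first that $\zeta$ is finitely supported. Apply Lemma 4 to the field $Y$, with $v=\sqrt\beta z$, $T=1$, $\nu=\zeta$, and $d\varrho=e^{\beta|z|^2/2}d\gamma_K$ restricted to a ball. At $\lambda=0$ the terminal condition is at most $\beta|y|^2/2$. The solution with this larger terminal condition is $\frac12\kappa(q)|y|^2+\frac K2\int_q^1\kappa$. Integrating (8), using $K\le\alpha N$, and letting the ball grow, we get
$$P_N^{\rm soft}(Y)\le\frac\alpha2\int_0^1\kappa\,dq+\frac12\int f\,d\zeta.\tag{14}$$
By continuity this holds for all $\zeta$ with $\chi(0)<1/\beta$.

Since $1/\kappa(q)\le\beta^{-1}-\chi(0)+q$, the right side diverges as $\chi(0)\uparrow1/\beta$. It therefore has a minimizer, which we now call $\zeta$. Put $S(q)=\alpha\int_0^q\kappa^2$ and $F_\zeta(q)=\int_0^qS$. The derivative of the right side of (14) in the direction $\tilde\zeta-\zeta$ is $\frac12\int(f-F_\zeta)\,d(\tilde\zeta-\zeta)$. So for some $c$,
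$$f\ge c+F_\zeta\ \text{ on }[0,1],\qquad f=c+F_\zeta\ \text{ on }\operatorname{supp}\zeta.\tag{15}$$

Let $t=S(1)+\alpha\beta$ and let $\mu$ be the image of $\zeta$ under $S$. Then $D_\mu(S(q))=\alpha\kappa(q)$, because the two sides agree at $q=1$ and have the same derivative. It follows that $Q_\mu(S(q))=q$. Young's inequality gives $F_\zeta(q)\ge sq-g_\mu(s)$, with equality at $s=S(q)$. With (15), this proves (12).

For (13), use $x_\zeta=(1/\kappa)'$ and $x_\zeta S'=-\alpha\kappa'$ to obtain
$$\int_0^1x_\zeta S=\frac{S(1)}\beta-\alpha\int_0^1\kappa,\qquad\int_0^1q\,x_\zeta S'=-\alpha\beta+\alpha\int_0^1\kappa .$$
Hence
$$\int qS\,d\zeta=S(1)-\int_0^1x_\zeta\,(qS)'=t\Big(1-\frac1\beta\Big)+\alpha .$$
Evaluating $E_t(\mu)$ with $T=S(1)$ now gives
$$E_t(\mu)=\frac\alpha2\int_0^1\kappa+\frac12\int qS\,d\zeta=\frac\alpha2\int_0^1\kappa+\frac12\int F_\zeta\,d\zeta+\frac12\int g_\mu\,d\mu .$$
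Together with (14) and (15), this is (13). ∎

We turn to the visible layer. Apply Lemma 4 to $X$, with $\varrho=\sum_\sigma e^{Nh\bar\sigma}\delta_\sigma$, $h=\beta\psi$, and a finitely supported $\nu\in\mathcal M_t$. By (11) and (12),
$$r(\lambda,s):=\mathbb E\big[C_X(\rho_s)-s\,q(\rho_s)\big]-c+g_\mu(s)\ge0 .$$
The sum rule (8) becomes
$$\frac1N\mathbb EU(0,0)=\Psi_h(\nu)+\frac\lambda2\Big(\int g_\mu\,d\nu-c\Big)-\frac12\int_0^\lambda\!\!\int r(\lambda',s)\,d\nu(s)\,d\lambda'.\tag{16}$$
At $\lambda=1$ the left side is $P_N^{\rm hard}(X,h)$. Write $\mathcal D=\int_0^1\int r\,d\nu\,d\lambda$. Adding (13) and using (3) gives the central inequality
$$\mathcal B_N\le\Psi_h(\nu)+E_t(\nu)-\frac{\beta\psi^2}2-\frac\alpha2\int_0^t\frac{(D_\nu-D_\mu)^2}{D_\nu D_\mu^2}\,ds-\frac{\mathcal D}2.\tag{17}$$
Dropping the last two terms and minimizing over $\nu$ gives $\mathcal B_N\le W(\psi,t)\le A$. In particular $B_{\rm wk}\le A$.

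### 4.3 Control of the remainder and of the barycenters

In this subsection and the next, assume $B_{\rm wk}=A$. Choose weak decouplings and numbers $\psi_N$ with $\mathcal B_N\to A$ along a subsequence. We pass to further subsequences without changing notation. Let $f_N,t_N,\mu_N,c_N$ be the objects of Proposition 2, and write $g_N=g_{\mu_N}$.

Since $W(\psi_N,t_N)\to A$, the bound (5) lets us assume $(\psi_N,t_N)\to(\psi,t)$ with $0<t<\infty$. From now on, $\nu$ is the minimizer in $W(\psi,t)$, $x$ is its distribution function, $T=\max\operatorname{supp}\nu$, and $h=\beta\psi$. Let $\nu_N$ be the image of $\nu$ under
$$s\mapsto[s]_N=\tfrac TN\lfloor Ns/T\rfloor ,$$
with $\nu_N=\nu$ if $T=0$. Let $x_N$ be its distribution function.

Apply (17) with $\nu_N$. The sum of the first three terms converges to $W(\psi,t)\le A$. Therefore $(\psi,t,\nu)$ is an equilibrium, $\mathcal D_N\to0$, and $\int(D_{\nu_N}-D_{\mu_N})^2\to0$. The functions $D$ are 1-Lipschitz, so $g_N\to g_\nu$ uniformly on $[0,T]$.

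**We suppose that $\nu$ is not a Dirac mass, and derive a contradiction.** Define
$$F(q)=\max_{0\le s\le T}\big[sq-g_\nu(s)\big].$$
This function is convex and $T$-Lipschitz, and it vanishes for $q\le0$. At $q=Q_\nu(s)$ with $s\in[0,T]$, the maximum is attained at $s$. Consequently
$$F'(Q_\nu(s))=s\quad(0\le s\le T),\qquad F''(Q_\nu(s))=\frac{D_\nu(s)^2}\alpha\quad(0<s<T).\tag{18}$$

**Lemma 5.** One has $f_N-c_N\ge F-o(1)$ uniformly on $[0,1]$. If $0\in\operatorname{supp}\nu$, this holds uniformly on $[-1,1]$.

*Proof.* The first claim follows from (12). Suppose the second fails. Then, along a subsequence, $f_N(q_N)\le c_N-\eta$ for some $q_N\in[-1,0)$ and a fixed $\eta\in(0,T)$. Since $f_N(0)\ge c_N$, convexity gives $f_N(q)\ge c_N+\eta q$ on $[0,1]$.

Let $\tilde\nu_N$ and $\tilde\nu$ be the images of $\nu_N$ and $\nu$ under $s\mapsto s\vee\eta$. Apply (8) with $\tilde\nu_N$, using the last inequality at $s=\eta$ and (12) at $s>\eta$. As $g_N\ge0$, we obtain
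$$P_N^{\rm hard}\le\Psi_{\beta\psi_N}(\tilde\nu_N)+\frac12\Big(\int g_N\,d\nu_N-c_N\Big).$$
Adding (13), using (3), and passing to the limit gives $A\le A+\Psi_h(\tilde\nu)-\Psi_h(\nu)$.

The distribution function of $\tilde\nu$ is strictly smaller than $x$ on $(0,\eta)$ and equals $x$ beyond $\eta$. Also $\Gamma(s)>0$ for $s>0$, for every measure. Integrating (2) along the segment from $\nu$ to $\tilde\nu$ gives $\Psi_h(\tilde\nu)<\Psi_h(\nu)$, a contradiction. ∎

Since $\mathcal D_N\to0$, we can choose $\lambda_N\in(0,1)$ with
$$\lambda_N\to0,\qquad\int r(\lambda_N,[s]_N)\,d\nu(s)\to0.\tag{19}$$
Let $U,y,\rho,m$ be the objects of Lemma 4 for $\lambda_N$ and $\nu_N$. Let $U^\circ,y^\circ,\rho^\circ,m^\circ$ be built from the same parameters and the same Brownian motion, with $X$ replaced by the zero field. For a random vector in $\mathbb R^N$, write $\|v\|^2=\mathbb E|v|^2/N$.

The reference system factorizes:
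$$U^\circ(s,y)=\sum_i\Phi\big((1-\lambda_N)s,\ \beta\psi_N+\sqrt{1-\lambda_N}\,y_i\big),$$
where $\Phi$ corresponds to $\nu_N$ dilated by the factor $1-\lambda_N$. So the coordinates of $m^\circ$ are independent and $\nabla U^\circ$ is 1-Lipschitz. Moreover $\|m_s^\circ\|^2\to\Gamma(s)$ uniformly on $[0,T]$, where $\Gamma$ corresponds to $(h,\nu)$.

**Lemma 6.** For $\nu$-almost every $s$, one has $\|m_{[s]_N}-m^\circ_{[s]_N}\|\to0$.

*Proof.* *Step 1: an entropy estimate.* Write $\lambda=\lambda_N$ and $V=U-U^\circ$. Subtracting the two equations and applying Itô's formula along $y$ gives
$$\frac1N\mathbb EV(T,y_T)=\frac1N\mathbb EV(0,0)+\frac12\int_0^Tx_N\|\nabla V(s,y_s)\|^2ds .$$
Given $X$, the drifts of $y$ and $y^\circ$ differ by $x_N\nabla V$. Girsanov's theorem and the entropy inequality therefore yield
$$\frac1N\mathbb EV(T,y_T)\le\frac12\int_0^Tx_N^2\|\nabla V(s,y_s)\|^2ds+\frac1N\mathbb E\log\mathbb E\big[e^{V(T,y_T^\circ)}\,\big|\,X\big].$$

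The inner expectation equals $\int e^{\sqrt\lambda X(\sigma)-\lambda NC_X(\sigma,\sigma)/2}\,d\rho_0^\circ(\sigma)$, and $\rho_0^\circ$ is deterministic. By (11) and (12) with $s=0$, every probability measure $\rho$ satisfies $C_X(\rho)\ge c_N$. So (1) bounds the last term by $-\lambda c_N/2$.

By (2), dilating $\nu_N$ changes $\Psi$ by at most $\lambda T/2$. With (16) and $g_N\ge0$, this gives
$$\frac1N\mathbb EV(0,0)\ge-\frac12\big(\lambda c_N+\mathcal D_N+\lambda T\big).$$
When these estimates are combined, $c_N$ cancels:
$$\int_0^Tx_N(1-x_N)\|\nabla V(s,y_s)\|^2ds\le\mathcal D_N+\lambda_NT\longrightarrow0.\tag{20}$$
No bound on the variance of $X$ has been used.

*Step 2: times below $T$.* On each interval $[0,u]$ with $u<T$, the function $1-x_N$ is eventually bounded away from zero. Since $\|\nabla V\|\le2$, (20) implies $\int_0^Tx_N\|\nabla V(s,y_s)\|\,ds\to0$. Gronwall's lemma then gives $\sup_s\|y_s-y_s^\circ\|\to0$. As
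$$\sqrt{1-\lambda}\,\|m_s-m_s^\circ\|\le\|\nabla V(s,y_s)\|+\|y_s-y_s^\circ\|,$$
we get $\int_0^Tx_N\|m_s-m_s^\circ\|\,ds\to0$.

The process $m-m^\circ$ is a martingale, so its norm is nondecreasing. Also $\int_u^Tx>0$ for every $u<T$, because $\nu$ is not a Dirac mass. Hence
$$\sup_{s\le u}\|m_s-m_s^\circ\|\to0\qquad\text{for every }u<T.\tag{21}$$

*Step 3: an atom at $T$.* Suppose $\nu(\{T\})>0$. Write (9) at $u=T/2$ for both systems and divide by $N$. By Step 2 the left sides differ by $o(1)$. Since $|\sigma|^2=N$,
$$\int\Big(s\wedge\frac T2\Big)\big(\|m_s\|^2-\|m_s^\circ\|^2\big)\,d\nu_N(s)\to0 .$$
The contribution of $s<T$ vanishes by (21) and dominated convergence. As $\nu_N(\{T\})=\nu(\{T\})$, it follows that $\|m_T\|^2\to\Gamma(T)$.

For $u<T$, orthogonality of martingale increments now shows that $\|m_T-m_u\|^2$ and $\|m_T^\circ-m_u^\circ\|^2$ both tend to $\Gamma(T)-\Gamma(u)$. Using (21) and letting $u\uparrow T$ gives $\|m_T-m_T^\circ\|\to0$. ∎

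### 4.4 Resampling and proof of the obstruction

*Proof of Theorem 3.* The chain of inequalities follows from Remark 1 and (17). Lemma 3 settles the replica-symmetric case. It remains to reach the contradiction announced in Section 4.3, which will show that $B_{\rm wk}=A$ forces a replica-symmetric equilibrium.

*Step 1: two contact points.* By (19), along a subsequence $r(\lambda_N,[s]_N)\to0$ for $\nu$-almost every $s$. Since $\nu$ is not a Dirac mass, there are support points $s_1<s_2$ at which both this and the conclusion of Lemma 6 hold. Put
$$u_j=[s_j]_N,\qquad q_j=Q_\nu(s_j)=\Gamma(s_j),\qquad\Delta=q_2-q_1>0,$$
where we used Lemma 1. The definition of $r$ gives
$$\mathbb E\,C_X(\rho_{u_j})-c_N\longrightarrow s_jq_j-g_\nu(s_j)=F(q_j),\qquad j=1,2.\tag{22}$$

*Step 2: independent labels.* Fix a large integer $n$, and take $N$ large enough that $u_1<u_2$. Given $\mathcal F_{u_1}$, the coordinates $m^\circ_{u_2,i}$ are independent. Their conditional laws have no atoms, since $y^\circ_{u_2,i}$ has a conditional density and $\Phi_{yy}>0$.

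For each $i$, divide $[-1,1]$ into $n$ intervals of equal conditional probability. Let $\ell_i\in\{1,\dots,n\}$ label the interval containing $m^\circ_{u_2,i}$. Then $\ell$ is uniform on $\{1,\dots,n\}^N$ and independent of $\mathcal F_{u_1}$. Define
$$\rho^\ell=\mathbb E[\rho_{u_2}\mid\mathcal F_{u_1},\ell],\qquad\bar m_i^\ell=\mathbb E[m^\circ_{u_2,i}\mid\mathcal F_{u_1},\ell_i].$$
We regard both as $\mathcal F_{u_1}$-measurable functions of $\ell$. Their averages over $\ell$ are $\rho_{u_1}$ and $m^\circ_{u_1}$. By Lemma 6, the barycenter of $\rho^\ell$ is within $o(1)$ of $\bar m^\ell$ in the norm $\|\cdot\|$.

The $n$ intervals have total length 2, so $\|m^\circ_{u_2}-\bar m^\ell\|^2\le1/n$. Along a subsequence, therefore, $\|\bar m^\ell\|^2\to q_1+\Delta_n$ with $\Delta-1/n\le\Delta_n\le\Delta$.

*Step 3: a polynomial.* For $\theta\in[-1/n,1]$, generate $\ell'$ from $\ell$ independently in each coordinate, with
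$$\mathbb P(\ell_i'=j\mid\ell_i)=\theta\,\mathbf 1_{\{j=\ell_i\}}+\frac{1-\theta}n .$$
These numbers are nonnegative, and $\ell'$ is again uniform. The one-coordinate transition operator fixes constants and multiplies mean-zero functions by $\theta$. By Step 2,
$$\mathbb E\,q(\rho^\ell,\rho^{\ell'})\to q_1+\theta\Delta_n.\tag{23}$$

Set $k(\theta)=\mathbb E\,C_X(\rho^\ell,\rho^{\ell'})-c_N$. Since $C_X$ is a covariance, $C_X(\sigma,\sigma')=\langle\varphi(\sigma),\varphi(\sigma')\rangle$ for a deterministic map $\varphi$ into a Euclidean space. Conditionally on $\mathcal F_{u_1}$, take the Hoeffding decomposition [18, Section 8.3] of $\ell\mapsto\int\varphi\,d\rho^\ell$. Its components are orthogonal, and resampling multiplies the component of degree $j$ by $\theta^j$. Hence
$$k(\theta)=\sum_{j=0}^Nk_j\theta^j,\qquad k_j\ge0\ \text{ for }j\ge1 .$$
This positivity plays the role that Schoenberg's theorem [19] plays for invariant fields. Since $\theta^j\le\theta^2$ for $j\ge2$,
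$$k(\theta)\le(1-\theta^2)k_0+\theta(1-\theta)k_1+\theta^2k(1).\tag{24}$$

*Step 4: the contradiction.* By (22) and Jensen's inequality,
$$k_0\to F(q_1),\qquad\limsup_Nk(1)\le F(q_2).$$
By (11), (23) and Lemma 5,
$$\liminf_Nk(\theta)\ge F(q_1+\theta\Delta_n)\qquad\text{for }\theta=\tfrac12\text{ and }\theta=-\tfrac1n .$$
Lemma 5 does apply at $\theta=-1/n$. If $s_1>0$, then $q_1-\Delta_n/n>0$ for large $n$. If $s_1=0$, then $0\in\operatorname{supp}\nu$.

Taking $\theta=1/2$ in (24) gives
$$\liminf_Nk_1\ge4F(q_1+\Delta_n/2)-3F(q_1)-F(q_2).$$
Now take $\theta=-1/n$. Convexity gives $F(q_1)-F(q_1-\Delta_n/n)\le s_1\Delta/n$, and $F(q_2)-F(q_1)\le T$. So (24) yields
$$\limsup_Nk_1\le s_1\Delta+T/n .$$

Combine the two bounds and let $n\to\infty$. In terms of $H(\theta)=F(q_1+\theta\Delta)-F(q_1)-s_1\Delta\theta$, the result is
$$4H(1/2)\le H(1).$$
On the other hand, Taylor's formula gives
$$\frac{H(\theta)}{\theta^2}=\Delta^2\int_0^1(1-v)\,F''(q_1+v\theta\Delta)\,dv .$$
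Since $s_1\in\operatorname{supp}\nu$, we have $x>0$ on $(s_1,s_2)$, so $D_\nu$ is strictly decreasing there. By (18), $F''$ is strictly decreasing on $(q_1,q_2)$. Thus $4H(1/2)>H(1)$, which is the desired contradiction. ∎

### 4.5 A better decoupling

*Proof of Theorem 4.* Attainment is part of Lemma 2. Complete the given maximizer to a maximizer $(\psi,t,b)$ of $L$. Let $\nu$ be its SK measure, $h=\beta\psi$ and $a=(t-\sqrt\alpha b)_+$. By (6), and because $\nu$ is not a Dirac mass,
$$a=\Big(\int s^2d\nu\Big)^{1/2}>\int s\,d\nu.\tag{25}$$
So the quadratic pair matches the second moments of the two overlaps and leaves their first moments different. We exploit this difference by adding a random field to the visible layer and a quartic interaction to the hidden one.

*The weak decoupling.* For $0<\varepsilon<a/3$, take $C_X=\xi_1(q)$ and $C_Y=\xi_2(s)$ with
$$\xi_1(q)=\frac{b^2q^2}2+\varepsilon q,\qquad\xi_2(s)=\frac1{2b^2}\Big[\varepsilon^2+\Big(1-\frac{3\varepsilon}a\Big)s^2+\frac{\varepsilon s^4}{a^3}\Big].$$
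Both have nonnegative coefficients, so they define covariances. Expanding,
$$\xi_1(q)+\xi_2(s)-qs=\frac{(b^2q+\varepsilon-s)^2}{2b^2}+\frac{\varepsilon\,s(s-a)^2(s+2a)}{2b^2a^3},\tag{26}$$
which is nonnegative for $s\ge0$. Since $\xi_2$ is convex, $C_Y(\varpi)\ge\xi_2(s(\varpi))$. As $s(\varpi)\ge0$, the pair is a weak decoupling.

We evaluate it to first order in $\varepsilon$. Uniformly over measures $\nu'$ on $[0,b^2]$,
$$\mathbb E\Psi_{h+\sqrt\varepsilon Z}(\nu')-\frac\varepsilon2=\Psi_h(\nu')-\frac\varepsilon2\int\Gamma\,d\nu'+O(\varepsilon^2),$$
with $\Gamma$ computed for $\nu'$. As $\varepsilon\to0$, the minimizers in Theorem 1(a) converge to $\nu$. By Lemma 1, $\Gamma(s)=s/b^2$ on $\operatorname{supp}\nu$. Hence
$$P_\varepsilon(b,h)=P_0(b,h)-\frac\varepsilon{2b^2}\int s\,d\nu+o(\varepsilon).$$
By Lemma 2, near-minimizers in Theorem 1(b) converge to $\delta_a$. Since $\xi_2(a)=(a-\varepsilon)^2/(2b^2)$,
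$$\liminf_NP_N^{\rm soft}(Y)\ge\Xi(t,b)+\frac{\varepsilon a}{2b^2}+o(\varepsilon).$$
Adding the two estimates,
$$\liminf_N\mathcal B_N\ge G+\frac\varepsilon{2b^2}\Big(a-\int s\,d\nu\Big)+o(\varepsilon).\tag{27}$$
By (25), this exceeds $G$ for small $\varepsilon$.

*The strong decoupling.* By symmetry, suppose $\psi>1/2$. Let $\Lambda=\{\sigma:\bar\sigma\ge1/2\}$. For $\sigma,\sigma'\in\Lambda$ we have $q(\sigma,\sigma')\ge\bar\sigma+\bar\sigma'-1\ge0$.

Since $\xi_2$ is even, (26) at $(|q|,|s|)$ shows that the remainder is nonnegative when $q\ge0$ and is always at least $-2\varepsilon$. Let $u=1/N$ on $\Lambda$ and $u=N$ off $\Lambda$. Replace $C_X$ by the covariance
$$\xi_1\big(q(\sigma,\sigma')\big)+2\varepsilon\,u(\sigma)u(\sigma').$$
The added term is at least $2\varepsilon$ unless both configurations lie in $\Lambda$. So the new pair is a strong decoupling. Its visible pressure is at least that of the $\xi_1$-model restricted to $\Lambda$, minus $\varepsilon/N^2$.

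It remains to check that the restriction costs nothing in the limit. Maximality in $\psi$ gives
$$P_0(b,h-\eta)\le P_0(b,h)-\eta\psi+\frac{\eta^2}{2\beta}.$$
Also $|P_\varepsilon-P_0|\le\varepsilon/2$, by (1). Choosing first $\eta>0$ and then $\varepsilon$ small, we get $P_\varepsilon(b,h-\eta)+\eta/2<P_\varepsilon(b,h)$.

The contribution of $\Sigma_N\setminus\Lambda$ to the partition function at field $h$ is at most $e^{N\eta/2}$ times the full partition function at field $h-\eta$. By Gaussian concentration, it is exponentially smaller than the total with probability tending to one. The restricted pressure thus converges to $P_\varepsilon(b,h)$ in probability, and by concentration also in mean. Hence (27) holds for the strong decoupling. ∎

### 4.6 The explicit regions

*Proof of Corollary 1.* Let $\beta>\beta_c$. Suppose that a maximizer $(\psi,t,b)$ of $L$ has a Dirac SK measure. We claim that
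$$\psi\ne0,\qquad1<\beta<\beta_*(\alpha),\qquad\alpha<2/\pi.\tag{28}$$

By (6), the SK measure is $\delta_a$ with $a=(t-\sqrt\alpha b)_+$, and (4) holds. If $a=0$, then $b\le1$ and $t\le\sqrt\alpha$. In that case (6) gives $1/\beta=1+\alpha/t\ge1+\sqrt\alpha$, contrary to $\beta>\beta_c$. So $a>0$, and $\psi\ne0$ by Lemma 1.

By (6), $\psi=\mathbb E\tanh(\beta\psi+\sqrt aZ)$. The map $h\mapsto\mathbb E\tanh(h+\sqrt aZ)$ vanishes at $0$ and has derivative less than $\min\{1,\sqrt{2/(\pi a)}\}$. Hence $\beta>1$ and $a<2\beta^2/\pi$.

Put $q=a/b^2\in(0,1)$. Then (6) gives $\sqrt\alpha/b=q-1+1/\beta\le q/\beta$. So $a=b^2q>\alpha\beta^2$, and therefore $\alpha<2/\pi$.

Finally, $b^2>a$, $|\beta\psi|+1\le2\beta$ and $\int_{-1}^1\operatorname{sech}^4>1$. The inequality in (4) thus gives
$$1>\sqrt{\frac a{2\pi}}\,e^{-2\beta^2/a}\ge\beta\sqrt{\frac\alpha{2\pi}}\,e^{-2/\alpha}.$$
This proves (28).

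By Lemma 3, a replica-symmetric equilibrium produces such a maximizer with the same $\psi$. Under the hypotheses of (a) or (b), (28) rules this out, and Theorem 3 gives $B_{\rm wk}<A$. Under those of (b), no maximizer has a Dirac SK measure, so Theorem 4 gives $G<B_{\rm wk}$.

For (c), it suffices to show that every maximizer has $|\psi|>1/2$ when $\alpha$ and $1/\beta$ are small. Take $\psi=1$ and $b=\sqrt\alpha\beta$. Keeping only the configuration $(1,\dots,1)$ shows that $P_0(b,\beta)\ge\beta-b^2/4$. With (7), this gives $G\ge\beta/2$.

On the other hand, put $t=\beta^2v^2$ in (5), with $v>0$. For $\beta\ge1$,
$$\frac{L(\psi,t,b)}\beta\le\mathbb E|\psi+vZ|-\frac{\psi^2+v^2}2+\frac32\sqrt\alpha\,v+\frac{\log2+\alpha/2}\beta .$$
We have $\mathbb E|\psi+vZ|\le\sqrt{\psi^2+v^2}$, with strict inequality for $v>0$. So on $v\ge0$ the sum of the first two terms reaches $1/2$ only at $v=0$, $|\psi|=1$. It decays quadratically at infinity, so its supremum over $|\psi|\le1/2$ is below $1/2$. The same holds for the whole right side when $\alpha$ and $1/\beta$ are small. Since $\beta_*(\alpha)\to\infty$ as $\alpha\to0$, part (c) follows from (b) and Theorem 4. ∎

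## 5 Discussion and conclusions

Theorem 3 identifies the exact range of the decoupling method. Wherever some pair of independent Gaussian fields with a nonnegative remainder attains the Hopfield pressure, the quadratic pair of [3] already does. This happens precisely when a replica-symmetric equilibrium exists. The extension to broken replica symmetry proposed in [3] therefore cannot give an exact formula within this class, whatever identities hold between finite-step trial functionals.

The cause is visible in (18). The Gaussian hidden layer asks the visible layer for a covariance profile whose curvature decreases along the support of the Parisi measure. Positive definiteness forbids this, even for fields with no symmetry. Theorem 4 shows that part of the loss can nevertheless be recovered.

Two questions remain open. The proof of Theorem 3 uses compactness, so it gives no numerical lower bound on $A-B_{\rm wk}$. We also do not know whether a strong decoupling can beat $G$ when the optimal $\psi$ is zero.

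## A Pairs of mixed $p$-spin models

*Proof of Proposition 1.* Write the even parts of $\xi_1$ and $\xi_2$ as $\varphi_1(q^2)$ and $\varphi_2(s^2)$. The functions $\varphi_1,\varphi_2$ have nonnegative coefficients, so they are convex. Averaging the hypothesis at $(q,s)$ and $(-q,-s)$ gives
$$\varphi_1(u)+\varphi_2(v)\ge\sqrt{uv}\qquad(0\le u\le1,\ v\ge0).$$
The right side is concave on the whole quadrant $u,v\ge0$. By the separation theorem, there is an affine function $l_0+l_1u+l_2v$ that lies below the left side on $[0,1]\times[0,\infty)$ and above $\sqrt{uv}$ on the quadrant. The second property forces $l_0\ge0$, $l_1,l_2>0$ and $4l_1l_2\ge1$.

Put $b^2=2l_1$. Then there are constants $c_1,c_2$ with $c_1+c_2\ge0$ such that
$$\varphi_1(q^2)\ge\frac{b^2q^2}2+c_1,\qquad\varphi_2(s^2)\ge\frac{s^2}{2b^2}+c_2 .$$
The odd parts of $\xi_1,\xi_2$ are positive semidefinite kernels, so they contribute nonnegatively to $C_X(\rho)$ and $C_Y(\varpi)$. By (1), the visible and hidden pressures are at most those of the quadratic pair minus $c_1/2$ and $c_2/2$ respectively. Adding the two bounds proves the claim. ∎

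## References

[1] D. J. Amit, H. Gutfreund, H. Sompolinsky, *Statistical mechanics of neural networks near saturation*, Ann. Phys. 173 (1987).

[2] A. Barra, G. Genovese, F. Guerra, D. Tantari, *How glassy are neural networks?*, J. Stat. Mech. (2012) P07009.

[3] E. Agliari, A. Barra, P. Bianco, A. Fachechi, D. Pallara, *The infinite volume limit of the Hopfield neural networks in the replica-symmetric regime*, arXiv:2409.10145.

[4] F. Camilli, P. Contucci, E. Mingione, *The solution of the Hopfield model with Gaussian patterns*, arXiv:2610.32618.

[5] A. Barra, F. Durante, *Existence of the thermodynamic limit for the Hopfield model*, arXiv:2610.41938.

[6] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.

[7] M. Stojnic, *Bounding ground state energy of Hopfield models*, preprint (2013).

[8] E. Bates, Y. Sohn, *Balanced multi-species spin glasses*, arXiv:2507.06522.

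[9] H.-B. Chen, V. Issa, J.-C. Mourrat, *Free energy of non-convex multi-species spin glasses with centered Ising spins*, arXiv:2606.16636.

[10] A. Auffinger, W.-K. Chen, *The Parisi formula has a unique minimizer*, Comm. Math. Phys. 335 (2015); *On properties of Parisi measures*, Probab. Theory Relat. Fields 161 (2015).

[11] A. Jagannath, I. Tobasco, *A dynamic programming approach to the Parisi functional*, Proc. Amer. Math. Soc. 144 (2016); *Some properties of the phase diagram for mixed p-spin glasses*, Probab. Theory Relat. Fields 167 (2017).

[12] F. Guerra, *Broken replica symmetry bounds in the mean field spin glass model*, Comm. Math. Phys. 233 (2003).

[13] M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. II, Springer (2011).

[14] M. Talagrand, *Free energy of the spherical mean field model*, Probab. Theory Relat. Fields 134 (2006).

[15] P. Lopatto, *Replica symmetry up to the de Almeida–Thouless line in the Sherrington–Kirkpatrick model*, arXiv:2604.11921.

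[16] M. Aizenman, J. L. Lebowitz, D. Ruelle, *Some rigorous results on the Sherrington–Kirkpatrick spin glass model*, Comm. Math. Phys. 112 (1987).

[17] A. Barra, G. Genovese, F. Guerra, D. Tantari, *A solvable mean field model of a Gaussian spin glass*, arXiv:1109.4069.

[18] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press (2014).

[19] I. J. Schoenberg, *Positive definite functions on spheres*, Duke Math. J. 9 (1942).
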